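# On the Best Rank-one Approximation of a Spiked Tensor: An Elementary Gaussian Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of CP-based classification and clustering in *On Learning from Tensor-structured Data: A Random Tensor Theory Approach* rests on one theorem, which gives the limiting singular value and alignments of an asymmetric spiked Gaussian tensor. We give a short, complete proof of that theorem. The upper bound is one application of the Sudakov–Fernique inequality. The matching lower bound comes from a recursion in which all norms are deterministic and the gain at each step is an exact identity. No random matrix or spin glass theory is used. The proof covers every order and all aspect ratios, and gives an explicit sufficient signal strength. We then derive the four learning results of that paper.

## 1. Introduction

When the class means of tensor data have rank one, a learner can remove much of the noise by a rank-one (CP) approximation. Anonymous (n.d.), called *the source paper* below, quantifies this gain for a matched filter and for a clustering method. Both formulas are short consequences of its Theorem 4.1 on the best rank-one approximation of a spiked tensor. That theorem contains the difficulty, and the source paper quotes it from Seddik et al. (2021). It is the theorem we prove here.

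Following Goulart et al. (2021), Seddik et al. differentiate the singular vectors with respect to the noise. They determine the limiting spectrum of a block matrix that depends on these vectors, and close the equations with Stein's lemma and resolvent estimates. Their result concerns a local optimum that is assumed to satisfy technical conditions (their Assumption 4). Its agreement with the global optimum at large signal strength is stated there as a conjecture.

Other routes pass through spin glasses. For symmetric tensors, Jagannath et al. (2020) combine the ground state formula for mixed spherical models with an information-theoretic bound. In the asymmetric case, the noise at fixed alignments is a multi-species spherical spin glass. The energy needed below is computed by Huang & Sellke (2023a) through the state evolution of approximate message passing, and by Huang & Sellke (2023b) through the Kac–Rice formula and the vector Dyson equation. Chen & Mourrat (2026) give a general free energy formula for such models.

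The present proof needs none of this machinery. Its contributions are the following.

1. We prove Theorem 4.1 for the global optimum, with no assumption on that optimum, from three textbook facts about Gaussian vectors (§4 and Appendix A.1).
2. The same argument gives a local optimum with the same limits on the whole range where the formulas are defined. It also gives the spiked matrix formulas down to their sharp threshold.
3. We deduce the supervised and unsupervised results, obtaining the Gaussian fluctuations from rotation invariance (§5).

Several ideas are borrowed. The Sudakov–Fernique bound at fixed alignment is due to Montanari & Richard (2014) in the symmetric case. Revealing Gaussian noise adaptively is the technique of Bolthausen (2014), used for tensor power iteration by Huang et al. (2020). Optimization by orthogonal increments appears in Subag (2021) and Montanari (2019). Our recursion is a relative of Golub–Kahan bidiagonalization; see Savas & Eldén (2010) for tensor versions and Bloemendal & Virág (2010) for spiked matrices.

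The work closest to our lower bound is that of Huang & Sellke (2023a,b). Our condition $\rho<1$ is their strict super-solvability, and our recursion for the norms is a coordinatewise form of their overlap recursion. What we believe to be new is the construction (13), whose exact identities replace state evolution, and the resulting proof of the theorem.

**Notations:** Bold capitals are tensors. Inner products and norms are Euclidean, $P_V$ is the orthogonal projection onto $V$, and $Q(x)=\mathbb P(\mathcal N(0,1)>x)$. Limits are taken along a sequence of models, coupled arbitrarily, whose total dimension grows at least linearly in the index. The theorem, corollaries and propositions carry the same numbers as in the source paper.

## 2. Tensor operations and Gaussian tools

**Contractions:** For $\mathbf T\in\mathbb R^{p_1\times\cdots\times p_k}$ and $v=(v_1,\dots,v_k)$, put $\mathbf T(v)=\langle\mathbf T,\bigotimes_j v_j\rangle$. If $\mathbf D$ is indexed by all modes except $j$, then $\mathbf D\otimes_j e$ is the outer product with $e$ placed in mode $j$. The vector $\mathbf T[\mathbf D]\in\mathbb R^{p_j}$ is defined by $\langle \mathbf T[\mathbf D],e\rangle=\langle\mathbf T,\mathbf D\otimes_j e\rangle$.

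**Rank-one approximation:** Let $\mathbb S$ be the product of the unit spheres of the $\mathbb R^{p_j}$. On $\mathbb S$ we have $\|\mathbf T-\lambda\bigotimes_j v_j\|^2=\|\mathbf T\|^2-2\lambda\mathbf T(v)+\lambda^2$. The best rank-one approximation is therefore found by maximizing $\mathbf T(v)$ on $\mathbb S$ and setting $\lambda=\mathbf T(v)$.

If $\mathbf T$ has a density, the maximizing tensor $\bigotimes_j v_j$ is almost surely unique, on $\mathbb S$ or on any fixed compact subset of $\mathbb S$. Indeed, the maximum is convex in $\mathbf T$, hence differentiable almost everywhere, and every maximizing tensor is a subgradient.

**A product inequality:** For $r_j\in[-1,1]$,
$$1-\prod_j r_j=\sum_j(1-r_j)\prod_{i<j}r_i\le\sum_j(1-r_j).\tag{1}$$

**Gaussian facts:** Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$.

- **(G1) Sudakov–Fernique** (Vitale, 2000; Adler & Taylor, 2007, Theorem 2.2.3). Let $X,Y$ be continuous Gaussian processes on a compact set, with the same mean function. If $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\max X\le\mathbb E\max Y$.
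- **(G2) Concentration** (Boucheron et al., 2013, Theorem 5.6). If $F$ is $\ell$-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge t)\le2e^{-t^2/(2\ell^2)}$.
- **(G3) Independence.** The projections of $\xi$ onto orthogonal subspaces are independent standard Gaussian vectors of those subspaces.

We also use $\mathbb E\big|\|\xi\|-\sqrt m\big|\le \mathbb E\big|\|\xi\|^2-m\big|/\sqrt m\le\sqrt2$.

## 3. Data model: two classes with a rank-one mean

Fix $k\ge2$ and write $p=\sum_jp_j$ and $d=\prod_jp_j$. A sample from class $\mathcal C_a$, $a\in\{1,2\}$, has label $(-1)^a$. It equals $(-1)^a\mathbf M$ plus standard Gaussian noise, where $\mathbf M=\bigotimes_j\mu_j$. Stacking $n$ independent samples with labels $y\in\{\pm1\}^n$ gives
$$\mathbf X=\mathbf M\otimes y+\mathbf Z\in\mathbb R^{p_1\times\cdots\times p_k\times n}.\tag{2}$$
Throughout, $\mathbf Z$ denotes a tensor of the appropriate size with i.i.d. $\mathcal N(0,1)$ entries. We set $\gamma=\|\mathbf M\|$.

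## 4. Random tensor theory

Given unit vectors $u_j$ and $\beta>0$, consider
$$\mathbf T=\beta\bigotimes_{j=1}^ku_j+\frac1{\sqrt p}\mathbf Z,\qquad p_j\to\infty,\qquad \frac{p_j}{p}\to c_j\in[0,1].\tag{3}$$

### 4.1. Spiked tensors of order k

We describe the limits through one parameter $\tau>0$. Put $a_j=\sqrt{c_j}$, and define $s_j=s_j(\tau)\in[0,1)$ and $q_j=q_j(\tau)\in(0,1]$ by
$$\tau s_j=a_jq_j^2,\qquad s_j^2+q_j^2=1.\tag{4}$$
Explicitly, $s_j=2a_j/(\tau+\sqrt{\tau^2+4c_j})$. Let
$$\Lambda(\tau)=\tau+\sum_ja_js_j,\qquad B(\tau)=\frac{\tau}{\prod_jq_j},\qquad\rho(\tau)=\sum_j\frac{s_j^2}{1+s_j^2}.\tag{5}$$
Differentiating (4) gives $\tau s_j'=-s_jq_j^2/(1+s_j^2)$, and hence
$$\Lambda'=\tau B'/B=1-\rho.\tag{6}$$

The function $\rho$ decreases strictly to $0$, so $\{\rho<1\}=(\tau_s,\infty)$ for some $\tau_s\ge0$. On this interval $B$ increases from $\beta_s:=B(\tau_s+)$ to infinity. For $\beta>\beta_s$, take the unique $\tau>\tau_s$ with $B(\tau)=\beta$ and set $\lambda^\infty(\beta)=\Lambda(\tau)$. Unless another argument is shown, $q_j$, $s_j$ and $\rho$ are evaluated at this $\tau$. Finally, let
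$$\beta_*=\inf_{\theta\in[0,\pi/2)^k}\frac{\sum_ja_j(1-\sin\theta_j)}{\prod_j\cos\theta_j}\le\sum_ja_j\le\sqrt k.\tag{7}$$

**Theorem 4.1.** *In model (3) with $k\ge2$, we have $\beta_s\le\beta_*$, and the following hold.*

*(i) If $\beta>\beta_*$, the best rank-one approximation $\lambda\bigotimes_jv_j$ of $\mathbf T$ satisfies, almost surely,*
$$\lambda\to\lambda^\infty(\beta),\qquad|\langle u_j,v_j\rangle|\to q_j,\qquad\prod_j\langle u_j,v_j\rangle\to\prod_jq_j.\tag{8}$$

*(ii) If $\beta>\beta_s$, then almost surely $\mathbf T(\cdot)$ has, for all large $p$, a local maximizer $v\in\mathbb S$ such that (8) holds with $\lambda=\mathbf T(v)$.*

*Both parts remain true if the signal strength in (3) only converges to $\beta$.*

*Proof.* See Appendix A.1. □

Part (i) is Theorem 4.1 of the source paper, with $\beta_*$ as a value for the threshold whose existence is asserted there. To match the formulas, put $z=\Lambda(\tau)$, $g=\tau-z$ and $g_j=-a_js_j$. Then
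$$g_j=\frac{z+g}{2}-\frac{\sqrt{4c_j+(z+g)^2}}{2},\qquad g=\sum_jg_j,$$
and $g$ is the branch of the solution that vanishes as $z\to\infty$. The equation $B(\tau)=\beta$ reads $z+g-\beta\prod_jq_j=0$. By (4), $\tau+a_js_j=\tau/q_j^2$, so that
$$\alpha_j:=\frac{\beta}{z+g-g_j}=\frac{q_j^2}{\prod_iq_i},\qquad\frac{\alpha_j^{k-3}}{\prod_{i\ne j}\alpha_i}=q_j^{2k-4}.$$
These are the defining equations used in the source paper.

The proof compares $\mathbf T(v)$ with a function of the angles $\theta_j$ between $v_j$ and $u_j$:
$$\Phi(\theta)=\beta\prod_j\cos\theta_j+\sum_ja_j\sin\theta_j.\tag{9}$$
Asymptotically, $\Phi$ is an upper bound at all angles, and it is attained at $\theta^*=(\arccos q_j)_j$. Calculus then shows that $\theta^*$ maximizes $\Phi$.

### 4.2. Cubic spiked tensors

**Corollary 4.2.** *For $k=3$ and $c_j=1/3$, we have $\beta_s=2/\sqrt3$ and $\beta_*=4/3$. With $\delta=\sqrt{1-4/(3\beta^2)}$,*
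$$q_j=\sqrt{\frac{1+\delta}2},\qquad\lambda^\infty(\beta)=\beta(2-\delta)\sqrt{\frac{1+\delta}2}.$$

*Proof.* See Appendix A.2. □

### 4.3. Spiked matrices

**Corollary 4.3.** *For $k=2$, we have $\beta_s=\beta_*=(c_1c_2)^{1/4}$. Above this value,*
$$\lambda^\infty(\beta)=\sqrt{\beta^2+1+\frac{c_1c_2}{\beta^2}},\qquad q_j=\frac1{\kappa(\beta,c_j)},\qquad\text{where }\ \kappa(\beta,c)=\sqrt{\frac{\beta^2(\beta^2+c)}{\beta^4-c(1-c)}}.$$

*Proof.* See Appendix A.2. □

*Remark 4.4 (On the two thresholds).* The source paper states the cubic formulas for all $\beta>2/\sqrt3$. On that full range they must refer to a local optimum, as in Seddik et al. (2021) and in part (ii). Indeed, restricting to $v_j\perp u_j$ shows that the global maximum is at least that of a pure noise tensor. The latter tends to the spherical 3-spin ground state energy, about $1.657$ (Bates & Sohn, 2025), whereas $\lambda^\infty(\beta_s+)=\sqrt{8/3}\approx1.633$. No proof below uses this remark.

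## 5. Main results on learning

We return to model (2), with a sample size proportional to the dimensions.

**Assumption 5.1** (Growth rate)**.** As $n\to\infty$, every $p_j\to\infty$, the ratios $p_j/n$ have finite limits that are not all zero, and $\gamma$ has a finite positive limit.

The quantities $\lambda^\infty$ and $q_j$ are continuous in $(\beta,c_1,\dots,c_k)$ above $\beta_s$, because $B$ is jointly continuous and $B'>0$ there. They may thus be evaluated at the limiting parameters or at their values for the current $n$.

### 5.1. On supervised learning

The matched filter has weights
$$\mathbf W=\frac1{\sqrt{np}}\sum_iy_i\mathbf X_i=\sqrt{\frac np}\,\mathbf M+\frac1{\sqrt p}\tilde{\mathbf Z},\tag{10}$$
where $\tilde{\mathbf Z}$ is standard Gaussian. The CP-based filter uses the best rank-one approximation of $\mathbf W$ instead. For weights $\mathbf U$ and an independent test sample $\tilde{\mathbf X}\in\mathcal C_a$, the results take the form
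$$\frac{\langle\mathbf U,\tilde{\mathbf X}\rangle-(-1)^am}{\sigma}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\mathbb P\big((-1)^a\langle\mathbf U,\tilde{\mathbf X}\rangle<0\mid\mathbf X\big)-Q\Big(\frac m\sigma\Big)\xrightarrow{\text{a.s.}}0.\tag{11}$$

**Proposition 5.2** (Matched filter)**.** *Under Assumption 5.1, (11) holds for $\mathbf U=\mathbf W$, with $m=\gamma^2\sqrt{n/p}$ and $\sigma^2=(n\gamma^2+d)/p$.*

*Proof.* See Appendix A.3. □

*Remark 5.3.* The CP-based propositions of the source paper inherit a threshold from Theorem 4.1, which we write explicitly. For $\beta_s<\beta\le\beta_*$, Propositions 5.4 and 5.6 hold, with the same proofs, for the local optimum constructed in part (ii).

**Proposition 5.4** (CP-based matched filter)**.** *Under Assumption 5.1, suppose that $\beta=\lim\gamma\sqrt{n/p}>\beta_*$. Then (11) holds for the best rank-one approximation $\mathbf U$ of $\mathbf W$, with $\sigma=\lambda^\infty(\beta)$ and $m=\sigma\gamma\prod_jq_j$.*

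*Proof.* See Appendix A.3. □

Since $d/p\to\infty$, the error of the plain filter tends to $1/2$. The error of the CP-based filter has a limit strictly below $1/2$.

### 5.2. On unsupervised learning

Linear clustering takes $\hat y$ to be the top right singular vector of the $d\times n$ unfolding of $\mathbf X$. CP-based clustering takes the last unit factor of the best rank-one approximation of $\mathbf X$. Both assign sample $i$ according to $\operatorname{sign}(\hat y_i)$. Clusters are defined only up to exchange, so we orient $\hat y$ by $\langle\hat y,y\rangle\ge0$, breaking a tie with a fair coin. The results take the form
$$\frac{\sqrt n\,\hat y_i-\alpha y_i}{\sqrt{1-\alpha^2}}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\frac1n\#\{i:y_i\hat y_i\le0\}\xrightarrow{\text{a.s.}}Q\Big(\frac{\alpha}{\sqrt{1-\alpha^2}}\Big).\tag{12}$$

**Proposition 5.5** (Linear clustering)**.** *If $d\to\infty$, $n/(d+n)\to c>0$ and $\beta=\lim\gamma\sqrt c>(c(1-c))^{1/4}$, then (12) holds with $\alpha=1/\kappa(\beta,c)$. Under Assumption 5.1 we have instead $d/n\to\infty$, the signal is below the matrix threshold, and (12) holds with $\alpha=0$.*

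**Proposition 5.6** (CP-based clustering)**.** *Under Assumption 5.1, form the quantities of §4.1 for order $k+1$ and dimensions $(p_1,\dots,p_k,n)$. If $\beta=\lim\gamma\sqrt{n/(p+n)}>\beta_*$, then (12) holds with $\alpha=q_{k+1}$.*

*Proofs.* See Appendix A.4. □

## 6. Concluding remarks

The fixed point equations of Theorem 4.1 are the critical point equations of the elementary function $\Phi$. The single inequality $\rho<1$ selects the right solution, makes it a strict local maximum of $\Phi$, and makes the recursion reach the unit spheres. That recursion starts from the spike, so it is a proof device and not an estimator. For $k\ge3$, we do not claim that $\beta_*$ is the smallest threshold valid for the global optimum.

## References

Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*. Springer, 2007.

Anonymous. On learning from tensor-structured data: A random tensor theory approach. Manuscript submitted to ICML, n.d.

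Bates, E. and Sohn, Y. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.

Bloemendal, A. and Virág, B. Limits of spiked random matrices I. arXiv:1011.1877, 2010.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chen, H.-B. and Mourrat, J.-C. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

Goulart, J. H., Couillet, R., and Comon, P. A random matrix perspective on random tensors. arXiv preprint, 2021.

Huang, B. and Sellke, M. Optimization algorithms for multi-species spherical spin glasses. arXiv:2308.09672, 2023a.

Huang, B. and Sellke, M. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023b.

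Huang, J., Huang, D. Z., Yang, Q., and Cheng, G. Power iteration for tensor PCA. arXiv:2012.13669, 2020.

Jagannath, A., Lopatto, P., and Miolane, L. Statistical thresholds for tensor PCA. *The Annals of Applied Probability*, 30(4):1910–1933, 2020.

Montanari, A. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *IEEE Symposium on Foundations of Computer Science*, 2019.

Montanari, A. and Richard, E. A statistical model for tensor PCA. arXiv:1411.1076, 2014.

Montanari, A., Reichman, D., and Zeitouni, O. On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *Advances in Neural Information Processing Systems*, 2015.

Savas, B. and Eldén, L. Krylov-type methods for tensor computations. arXiv:1005.0683, 2010.

Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

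Subag, E. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74, 2021.

Vitale, R. A. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 128, 2000.

## A. Proofs

### A.1. Proof of Theorem 4.1

For $v\in\mathbb S$, let $\theta_j(v)=\arccos\langle u_j,v_j\rangle$. For a nonempty closed set $K\subset[0,\pi]^k$, let
$$L(K)=\max\{\mathbf T(v):v\in\mathbb S,\ \theta(v)\in K\}.$$
This is a $p^{-1/2}$-Lipschitz function of $\mathbf Z$. By (G2) and Borel–Cantelli, $L(K)-\mathbb EL(K)\to0$ almost surely, so it suffices to prove the next two lemmas in expectation. Changing the signal strength by $o(1)$ changes $L(K)$ by $o(1)$, so in these lemmas we may keep it fixed.

**Lemma A.1** (Upper bound)**.** *Almost surely, $\limsup L(K)\le\max_K\Phi$.*

*Proof.* Let $\xi_j\in\mathbb R^{p_j}$ be independent standard Gaussian vectors. For $v,v'\in\mathbb S$ and $r_j=\langle v_j,v_j'\rangle$, inequality (1) gives
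$$\mathbb E\big(\mathbf Z(v)-\mathbf Z(v')\big)^2=2\Big(1-\prod_jr_j\Big)\le2\sum_j(1-r_j)=\mathbb E\Big(\sum_j\langle\xi_j,v_j-v_j'\rangle\Big)^2.$$
By (G1), replacing $\mathbf Z(v)$ with $\sum_j\langle\xi_j,v_j\rangle$ can only increase $\mathbb EL(K)$. Since $\langle\xi_j,v_j\rangle\le|\langle\xi_j,u_j\rangle|+\|\xi_j\|\sin\theta_j(v)$, we get
$$\mathbb EL(K)\le\max_K\Phi+\sum_j\mathbb E\left(\frac{|\langle\xi_j,u_j\rangle|}{\sqrt p}+\Big|\frac{\|\xi_j\|}{\sqrt p}-a_j\Big|\right)=\max_K\Phi+o(1).\qquad\square$$

**Lemma A.2** (Lower bound)**.** *Let $\beta>\beta_s$, and let $K$ be a closed neighborhood of $\theta^*=(\arccos q_j)_j$ in $[0,\pi]^k$. Almost surely, $\liminf L(K)\ge\Phi(\theta^*)$.*

*Proof.* For each mode $j$ we keep a vector $w_j$, a subspace $V_j\ni w_j$, and a tensor $\mathbf A_j$ indexed by the other modes. Initially
$$w_j=q_ju_j,\qquad V_j=\mathbb Ru_j,\qquad\mathbf A_j=0.$$
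Fix $R$, take all $p_j>R$, and visit the modes $1,\dots,k$ cyclically, $R$ times each. At a visit to mode $j$, compute
$$\mathbf D=\bigotimes_{i\ne j}w_i-\mathbf A_j,\qquad h=P_{V_j^\perp}\mathbf Z[\mathbf D].$$
If $\mathbf D=0$, do nothing. Otherwise update
$$w_j\leftarrow w_j+s_j\|\mathbf D\|\frac h{\|h\|},\qquad V_j\leftarrow V_j+\mathbb Rh,\qquad\mathbf A_j\leftarrow\mathbf A_j+\mathbf D.\tag{13}$$
Thus $\mathbf A_j$ records the value of $\bigotimes_{i\ne j}w_i$ at the latest visit to $j$. Step 2 shows, visit by visit, that $h\neq0$ almost surely when $\mathbf D\ne0$.

*Step 1: the norms are deterministic and tend to one.* Each increment of $w_i$ is orthogonal to all earlier values of $w_i$. So an earlier value $w_i'$ and a later value $w_i$ satisfy $\langle w_i',w_i\rangle=\|w_i'\|^2$. Multiplying over $i\ne j$ gives the same relation for the values of $\mathbf A_j$. Hence the increments $\mathbf D$ of $\mathbf A_j$ are pairwise orthogonal, and at all times
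$$\langle u_j,w_j\rangle=q_j,\qquad\|\mathbf A_j\|^2=\sum_{\text{visits to }j}\|\mathbf D\|^2,\qquad\|w_j\|^2=q_j^2+s_j^2\|\mathbf A_j\|^2.\tag{14}$$
A visit to $j$ therefore updates $x_j=\|w_j\|^2$ by
$$x_j\leftarrow q_j^2+s_j^2\prod_{i\ne j}x_i.$$
It follows that the norms of all $w_j$, $\mathbf A_j$ and $\mathbf D$ depend neither on $\mathbf Z$ nor on the dimensions.

The $x_j$ are nondecreasing and at most $1$. Write $1-\varepsilon_j$ for their limits as $R\to\infty$, and put $\varepsilon=\sum_j\varepsilon_j$. By (1),
$$\varepsilon_j=s_j^2\Big(1-\prod_{i\ne j}(1-\varepsilon_i)\Big)\le s_j^2(\varepsilon-\varepsilon_j),\qquad\text{so}\qquad\varepsilon_j\le\frac{s_j^2}{1+s_j^2}\,\varepsilon.$$
Summing gives $\varepsilon\le\rho\varepsilon$, and $\rho<1$ forces $\varepsilon=0$. Thus $\|w_j\|\to1$ and $\|\mathbf A_j\|\to1$ as $R\to\infty$.

*Step 2: each visit sees fresh noise.* Observing $h$ amounts to observing the projection of $\mathbf Z$ onto $\mathbf D\otimes_jV_j^\perp$. This subspace is determined by the earlier observations. It is orthogonal to the subspace of every earlier visit, whose increment we call $\mathbf D'$:

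- If that visit was to mode $j$, then $\mathbf D'\perp\mathbf D$ by Step 1.
- If it was to another mode, then $\mathbf D'$ is a combination of outer products whose mode-$j$ factors are past values of $w_j$. These lie in $V_j$.

By (G3) and induction on the visits, the projection of $\mathbf Z$ onto the orthogonal complement of the observed subspaces is standard Gaussian given the past. So, given the past, $h/\|\mathbf D\|$ is a standard Gaussian vector of $V_j^\perp$. The dimension of $V_j^\perp$ lies between $p_j-R$ and $p_j$. Hence $h\ne0$ almost surely, and for fixed $R$,
$$\mathbb E\|h\|/\sqrt p\to a_j\|\mathbf D\|.$$

*Step 3: the gains add up.* The relation $\mathbf Z[\mathbf A_j]\in V_j$ holds initially. It is preserved by (13), because $\mathbf Z[\mathbf D]\in V_j+\mathbb Rh$. Since $\mathbf Z(w)$ is linear in $w_j$ and $h\perp V_j$ before the update, a visit increases $\mathbf Z(w)$ by exactly
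$$\Big\langle\mathbf Z[\mathbf A_j]+\mathbf Z[\mathbf D],\ s_j\|\mathbf D\|\frac h{\|h\|}\Big\rangle=s_j\|\mathbf D\|\,\|h\|.$$
Initially $\mathbb E\mathbf Z(w)=0$. Summing over the visits and using Step 2 and (14), the final vectors satisfy
$$\mathbb E\mathbf T(w)\to\beta\prod_jq_j+\sum_ja_js_j\|\mathbf A_j\|^2.$$
The unit vectors $w_j/\|w_j\|$ have the deterministic alignments $q_j/\|w_j\|$, so their angles lie in $K$ when $R$ is large. For such $R$,
$$\liminf\mathbb EL(K)\ge\frac{\beta\prod_jq_j+\sum_ja_js_j\|\mathbf A_j\|^2}{\prod_j\|w_j\|}.$$
By Step 1, the right side tends to $\Phi(\theta^*)$ as $R\to\infty$. □

**Lemma A.3** (Maxima of $\Phi$)**.** *If $\beta>\beta_s$, then $\theta^*$ is a strict local maximizer of $\Phi$, and $\Phi(\theta^*)=\lambda^\infty(\beta)$. If $\beta>\beta_*$, then $\beta>\beta_s$, and every maximizer of $\Phi$ on $[0,\pi]^k$ satisfies $|\cos\theta_j|=q_j$ and $\prod_j\cos\theta_j>0$.*

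*Proof.* For $\theta\in[0,\pi/2)^k$, put $\tau=\beta\prod_i\cos\theta_i$ and $t_j=\tan\theta_j$. Then $\partial_j\Phi=a_j\cos\theta_j-\tau t_j$. By (4), the critical points in this region are exactly the points with $\sin\theta_j=s_j(\tau)$ and $B(\tau)=\beta$. At such a point $\Phi=\Lambda(\tau)$ and
$$\nabla^2\Phi=\tau\big(tt^\top-\operatorname{diag}(1+2t_j^2)\big).$$
Since $\sum_jt_j^2/(1+2t_j^2)=\rho(\tau)$, Cauchy–Schwarz shows that this matrix is negative definite when $\rho(\tau)<1$. This proves the first claim.

By (7), $\beta>\beta_*$ means that $\max\Phi>\sum_ja_j$. A maximizer $\theta$ then has $\prod_j\cos\theta_j>0$. Replacing each $\theta_j$ by $\min(\theta_j,\pi-\theta_j)$ preserves $\Phi$ and every $|\cos\theta_j|$, so we may assume $\theta\in[0,\pi/2)^k$. As $a_j\ge0$, this point also maximizes $\Phi$ on $\mathbb R^k$, and so it is critical. Its parameter $\tau$ satisfies
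$$\Lambda(\tau)>\sum_ja_j=\Lambda(0+).$$
By (6), $\Lambda$ is nonincreasing on $(0,\tau_s]$. Hence $\tau>\tau_s$, which gives $\beta=B(\tau)>\beta_s$ and $\theta=\theta^*$. □

**Conclusion of the proof.** Lemma A.3 gives $\beta_s\le\beta_*$. For (i), take $K=[0,\pi]^k$. For (ii), take a closed neighborhood $K\subset[0,\pi/2)^k$ of $\theta^*$ on which $\theta^*$ is the only maximizer of $\Phi$. In both cases $\max_K\Phi=\Phi(\theta^*)=\lambda^\infty(\beta)$.

Let $v$ attain $L(K)$. Lemmas A.1 and A.2 give $\mathbf T(v)\to\lambda^\infty(\beta)$ almost surely.

For rational $\eta>0$, let $K_\eta$ be the set of points of $K$ at distance at least $\eta$ from $\arg\max_K\Phi$. If $K_\eta$ is nonempty, Lemma A.1 gives $\limsup L(K_\eta)<\lambda^\infty(\beta)$, so eventually $\theta(v)\notin K_\eta$. Thus $\theta(v)$ approaches $\arg\max_K\Phi$ almost surely, and Lemma A.3 yields (8).

In case (ii), $\theta(v)$ eventually lies in the interior of $K$ relative to $[0,\pi]^k$. Then $v$ is a local maximizer on $\mathbb S$. ∎

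### A.2. Proof of Corollaries 4.2 and 4.3

By Lemma A.3 and its proof, $\beta>\beta_*$ holds exactly when $\beta>\beta_s$ and $\lambda^\infty(\beta)>\sum_ja_j$.

**Cubic case:** All $s_j$ equal some $s$ and all $q_j$ equal some $q$. Equations (4) and (5) give
$$B=\frac1{\sqrt3\,sq},\qquad\Lambda=\frac{1+2s^2}{\sqrt3\,s},\qquad\rho<1\iff s^2<\tfrac12.$$
So $\beta_s=2/\sqrt3$, and $B=\beta$ gives $s^2=(1-\delta)/2$, from which both formulas follow. On this branch $\Lambda>\sqrt3$ exactly when $s<1/2$, that is, when $\beta>4/3$.

These formulas agree with those of the source paper. Its radicand for $\lambda^\infty$ equals $\frac12\beta^2(2-\delta)^2(1+\delta)$. Its two radicands for the alignment equal $9\beta^2\delta^2(1+\delta)$ and $9\beta^2(2-\delta)^2(1+\delta)$.

**Matrix case:** Here $\rho(\tau)<1$ for all $\tau>0$. So $\tau_s=0$, $\Lambda$ is increasing, and $\beta_*=\beta_s$. Moreover $B^2=(\tau+a_1s_1)(\tau+a_2s_2)\to a_1a_2$ as $\tau\to0$.

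Substituting $\tau=\beta q_1q_2$ in (4) gives $\beta^2s_1s_2=a_1a_2$ and $\beta^2s_1^2(1-s_2^2)=c_1q_1^2$. Solving, and using the symmetry between the modes,
$$q_j^2=\frac{\beta^4-c_1c_2}{\beta^2(\beta^2+c_j)},\qquad\Lambda=\frac{\beta(1-s_1^2s_2^2)}{q_1q_2}=\frac{\sqrt{(\beta^2+c_1)(\beta^2+c_2)}}{\beta}.\qquad\square$$

### A.3. Proof of Propositions 5.2 and 5.4

The test noise is independent of the training set, so
$$\langle\mathbf U,\tilde{\mathbf X}\rangle=(-1)^a\langle\mathbf U,\mathbf M\rangle+\|\mathbf U\|N,$$
where $N\sim\mathcal N(0,1)$ is independent of $\mathbf X$. The conditional error is exactly $Q(\langle\mathbf U,\mathbf M\rangle/\|\mathbf U\|)$. In both propositions $m$ is bounded and $\sigma$ is bounded away from zero. It therefore suffices to show that $\langle\mathbf U,\mathbf M\rangle-m\to0$ and $\|\mathbf U\|/\sigma\to1$ almost surely.

For $\mathbf U=\mathbf W$, (G2) and Borel–Cantelli give $\langle\tilde{\mathbf Z},\mathbf M\rangle/\sqrt p\to0$ and $\|\tilde{\mathbf Z}\|^2/d\to1$. Both limits follow by expanding (10).

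For $\mathbf U=\lambda\bigotimes_jv_j$, note that (10) is model (3) with $u_j=\mu_j/\|\mu_j\|$ and signal strength $\gamma\sqrt{n/p}$. We have $\|\mathbf U\|=\lambda$ and $\langle\mathbf U,\mathbf M\rangle=\lambda\gamma\prod_j\langle u_j,v_j\rangle$, so both limits follow from (8). □

### A.4. Proof of Propositions 5.5 and 5.6

Put $r=\langle\hat y,y\rangle/\sqrt n$.

**From alignment to entries:** We first show that (12) holds whenever $r\to\alpha<1$ almost surely. Let $O$ be an orthogonal map of $\mathbb R^n$ that fixes $y$. Applied to the last mode, it preserves the law of $\mathbf X$. By the uniqueness noted in §2, it sends $\hat y$ to $O\hat y$. Hence
$$\hat y=r\,y/\sqrt n+\sqrt{1-r^2}\,\omega,$$
with $\omega$ uniform on the unit sphere of $y^\perp$. Setting $\zeta_i=\sqrt n\,y_i\omega_i$, we obtain
$$\sqrt n\,y_i\hat y_i=r+\sqrt{1-r^2}\,\zeta_i.$$

The vector $\zeta$ has the law of $n$ independent standard Gaussians, centered by their empirical mean and divided by their empirical standard deviation. So each $\zeta_i$ tends in law to $\mathcal N(0,1)$, which gives the first half of (12).

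Let $F_n$ be the empirical distribution function of $\zeta$. Apply (G2) to the empirical mean and standard deviation, and Hoeffding's inequality to the underlying Gaussians. This shows that $\mathbb P(|F_n(x)-Q(-x)|>\eta)$ is exponentially small in $n$ for every $x$ and $\eta>0$. By Borel–Cantelli and monotonicity, $F_n(x)\to Q(-x)$ uniformly in $x$, almost surely. The fraction of errors is $F_n(-r/\sqrt{1-r^2})$, which gives the second half.

**Alignment for CP-based clustering:** The tensor $\mathbf X/\sqrt{p+n}$ is model (3) of order $k+1$, with $u_{k+1}=y/\sqrt n$ and signal strength $\gamma\sqrt{n/(p+n)}$. Theorem 4.1 gives $r\to q_{k+1}$. We have $q_{k+1}<1$ because $c_{k+1}>0$.

**Alignment for linear clustering:** When $c>0$, apply Corollary 4.3 to the unfolding divided by $\sqrt{d+n}$.

When $d/n\to\infty$, we use a second moment argument as in Montanari et al. (2015). By rotation invariance in $\mathbb R^d$, the law of $r$ depends on $\mu=\operatorname{vec}(\mathbf M)$ only through $\gamma$. We may thus give $\mu$ independent uniform entries $\pm\gamma/\sqrt d$. With $\mu'$ an independent copy, the likelihood ratio of the data against pure noise has second moment
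$$\mathbb Ee^{n\langle\mu,\mu'\rangle}=\cosh(n\gamma^2/d)^d\le e^{n^2\gamma^4/(2d)}=e^{o(n)}.$$
Under pure noise, $\hat y$ is uniform on the sphere up to sign, so the event $\{r\ge\eta\}$ has probability at most $2e^{-n\eta^2/2}$. By Cauchy–Schwarz, its probability under model (2) is at most $e^{-n\eta^2/4+o(n)}$. Borel–Cantelli gives $r\to0$ almost surely. □
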